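\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{A Short Proof of Asymptotic Normality in Generalized Multi-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kapla and Bura on the existence, consistency and asymptotic normality of the maximum likelihood estimator in generalized multi-linear models. One Taylor expansion and concavity yield existence and the $\sqrt n$ rate, and completing a square yields the normal limit. The Kronecker structure is handled by a single inequality between inner products. No atlas, prior consistency result or empirical process theory is needed, and the moment assumptions are weaker. The limiting covariance in the theorem is defined through the tangent space of the parameter set. We show that this space can fail to exist, and that the estimator has a centered normal limit exactly when it exists.
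\end{abstract}

\section{Introduction}\label{sec:intro}

Regressions with array-valued predictors have far more parameters than most samples can support, and Kronecker product constraints are a standard remedy. Kapla and Bura (2025), cited below as KB, model a tensor-valued predictor given the response by a quadratic exponential family whose regression and interaction matrices are both Kronecker products. Their main result, KB Theorem~5, states that approximate maximizers of the likelihood exist, are consistent and are asymptotically normal. The difficulty is that the parameter set is in general neither convex nor closed, and that the Kronecker factors are not identifiable.

Constrained estimation has been approached in several ways. Chernoff (1954) replaced the parameter set by an approximating cone and the log-likelihood by a quadratic. Geyer (1994) developed this into a limit theory for consistent M-estimators over closed sets. Hjort and Pollard (1993) used convexity to obtain consistency and the limit law together in unconstrained problems, and Brunel (2025) treats convex losses over closed convex sets. Bura et al.\ (2018) allow sets that are neither convex nor closed. They prove consistency first, pass to local coordinates, and apply Theorem~5.23 of van der Vaart (1998), which rests on empirical process bounds. KB follow this last route. They also build an atlas for sets of Kronecker products and compute its tangent spaces with permutation matrices.

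We stay in the ambient space, where the log-likelihood is concave, and never parametrize the constraint. Our contributions are (i) a direct proof of KB Theorem~5 from Taylor's formula, the law of large numbers and the central limit theorem, (ii) a derivation of the tangent space of a set of Kronecker products from one inequality, and (iii) a converse that determines when the normal limit holds. The ideas behind (i) are classical: the localization is the convexity argument of Hjort and Pollard, and the comparison of quadratics is Chernoff's. What we add is the observation that together they replace all the M-estimation theory used by KB.

The matrix case illustrates (ii). Take factors of unit norm, with signs chosen so that both inner products on the right below are nonnegative. Then
\[
 \langle C_2\otimes C_1,\,A_2\otimes A_1\rangle=\langle C_2,A_2\rangle\langle C_1,A_1\rangle\le\langle C_k,A_k\rangle,\qquad k=1,2.
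\]
So each pair of factors is at least as close as the two products are. Since the product is linear in each factor, its first-order geometry follows.

One qualification concerns the statement itself. The covariance in KB Theorem~5 is defined through the tangent space of the parameter set, which KB obtain from their Theorems~3 and~4. Those two theorems fail for some admissible choices (Appendix~\ref{app:examples}). We prove existence and consistency for every choice, and normality whenever the tangent space exists. By the converse, the asserted normal limit is false in all remaining cases. We also prove that the tangent space exists for all the cones and spheres that KB tabulate, in the setting $T_2=I$ on which they focus.

Section~\ref{sec:notation} fixes notation, and Sections~\ref{sec:model} and~\ref{sec:mle} describe the model and the estimator. The geometric result is in Section~\ref{sec:manifolds} and the asymptotic results are in Section~\ref{sec:stat}. Section~\ref{sec:discussion} concludes. All proofs are in Appendix~\ref{app:proofs}.

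\section{Notation}\label{sec:notation}

Arrays are identified with their vectorizations, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ refer to the Frobenius inner product. We write $A^\dagger$ for the Moore--Penrose inverse, $\vech$ for half-vectorization, and $D_p$ for the duplication matrix, so that $D_p\vech A=\vect A$ for symmetric $A$. For positive semidefinite $J$ we put $\|u\|_J^2=u^TJu$. We abbreviate $A_r\otimes\dots\otimes A_1$ to $\bigotimes_kA_k$. This product is multi-linear and satisfies
\begin{equation}\label{eq:inner}
 \Bigl\langle\bigotimes_kC_k,\bigotimes_kA_k\Bigr\rangle=\prod_k\langle C_k,A_k\rangle .
\end{equation}
A set of matrices is a \emph{cone} if it is invariant under positive scalars, and \emph{spherical} if the norm is constant on it.

\section{The Generalized Multi-Linear Model}\label{sec:model}

Let $\cX$ be a random $p_1\times\dots\times p_r$ array and $Y$ a response. Let $f_y\in\R^q$ be the vectorization of a known $q_1\times\dots\times q_r$ array depending on $y$, and put $p=\prod p_k$, $q=\prod q_k$. Given $Y=y$, the predictor has density
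\begin{equation}\label{eq:model}
 h(\cX)\exp\{\langle t(\cX),\eta_y\rangle-b(\eta_y)\},\qquad t(\cX)=\bigl(x,\;M\vect(xx^T)\bigr),\quad x=\vect\cX,
\end{equation}
with respect to a $\sigma$-finite measure. Here $M=T_2D_p^\dagger$ for a known matrix $T_2$ of full row rank, and $b(\eta)=\log\int h\,e^{\langle t,\eta\rangle}\in(-\infty,\infty]$. The natural parameter is linear in $\xi=(\bar\eta,\vect B,\vech\Omega)\in\R^N$, where $N=p(p+2q+3)/2$:
\[
 \eta_y=F(y)\xi=\bigl(\bar\eta+Bf_y,\;c\,(M^\dagger)^T\vect\Omega\bigr),
\]
with a known constant $c\ne0$. By Bayes' formula, the law of $Y$ given $\cX$ depends on $\cX$ only through $B^Tx$. This is the sufficient reduction that motivates estimating $B$.

Let $\mathcal B_k\subseteq\R^{p_k\times q_k}\setminus\{0\}$ and $\mathcal O_k\subseteq\R^{p_k\times p_k}\setminus\{0\}$ be smooth embedded manifolds, each a cone or spherical. Define
\[
 \cK_B=\Bigl\{\bigotimes_k\beta_k:\beta_k\in\mathcal B_k\Bigr\},\qquad
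 \cK_\Omega=\Bigl\{\bigotimes_k\Omega_k:\Omega_k\in\mathcal O_k\Bigr\},\qquad
 \cL=\{\Omega:M^\dagger M\vect\Omega=\vect\Omega\}.
\]
The space $\cL$ consists of symmetric matrices, and contains all of them if $T_2=I$. The parameter set $\Theta$ and the linear space $\cV$ that contains it are
\[
 \Theta=\R^p\times\cK_B\times\vech(\cK_\Omega\cap\cL),\qquad \cV=\R^p\times\R^{pq}\times\vech\cL .
\]
As in KB, $\Theta$ lies in an open set $\Xi\subseteq\R^N$ on which \eqref{eq:model} is a proper density for every $y$.

\section{Maximum Likelihood Estimation}\label{sec:mle}

Let $(\cX_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ from the model with true parameter $\theta_0\in\Theta$. The log-likelihood is
\[
 l_n(\xi)=\frac1n\sum_{i=1}^nm_\xi(\cX_i,Y_i),\qquad m_\xi(\cX,y)=\langle t(\cX),F(y)\xi\rangle-b(F(y)\xi).
\]
Its supremum over $\Theta$ need not be attained, so we use the following notion from Bura et al.\ (2018) and KB.

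\begin{definition}[Strong M-estimator]
An estimator $\hat\theta_n\in\Theta$ is a \emph{strong M-estimator} if $l_n(\hat\theta_n)\ge\sup_\Theta l_n-o_P(n^{-1})$. In particular, the supremum must be finite with probability tending to one.
\end{definition}

We use two standard facts on exponential families (Brown 1986, Chapters~1 and~2). First, $b$ is convex by H\"older's inequality, so $l_n:\R^N\to[-\infty,\infty)$ is concave. Second, $\xi\mapsto b(F(y)\xi)$ is smooth on $\Xi$, and its gradient and Hessian are the mean and covariance of $F(y)^Tt(\cX)$ under \eqref{eq:model}. We write
\[
 J_y(\xi)=F(y)^T\nabla^2b(F(y)\xi)F(y),\qquad J=\E J_Y(\theta_0),\qquad W_n=\sqrt n\,\nabla l_n(\theta_0).
\]

\begin{condition}\label{c:ident}
The function $b$ is strictly convex where finite, and $Bf_Y$ is almost surely constant only for $B=0$.
\end{condition}

\begin{condition}\label{c:dom}
$\E\sup_{\xi\in K}\|J_Y(\xi)\|<\infty$ for some compact neighborhood $K\subset\Xi$ of $\theta_0$.
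\end{condition}

\begin{remark}
Condition~\ref{c:ident} is part of KB Condition~1, which asks that $F(Y)\xi$ not be almost surely constant. KB leave $\xi$ unquantified there, and the requirement cannot hold when $B=0$. We read it for all $B\ne0$, as their proof does when it takes distinct values of $\xi$ to give distinct densities. Condition~\ref{c:dom} is the last bound of KB Condition~3, for one compact set. The other bounds in that condition, and all of KB Condition~2, are not needed.
\end{remark}

\section{Manifolds}\label{sec:manifolds}

Only a first-order property at one point will matter. It is Chernoff's approximation by a cone, in the case where the cone is linear.

\begin{definition}[Tangent Space]\label{d:tangent}
A linear subspace $\cT$ is the \emph{tangent space} of a set $\cM$ at $a\in\cM$ if
\begin{align}
 \dist(z-a,\cT)&=o(\|z-a\|)&&\text{as }z\to a\text{ in }\cM,\tag{T1}\\
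 \dist(a+v,\cM)&=o(\|v\|)&&\text{as }v\to0\text{ in }\cT.\tag{T2}
\end{align}
\end{definition}

There is at most one such subspace. Near $a$, an embedded manifold is a graph over its usual tangent space, of a function with derivative zero at $a$. So the definition extends the usual one. It is also preserved by linear isomorphisms and Cartesian products.

\subsection{Kronecker Products}

\begin{theorem}[Kronecker Tangent Space]\label{t:kron}
For $k=1,\dots,r$, let $\cM_k$ be a cone or a spherical set of nonzero matrices, with tangent space $\cT_k$ at $A_k\in\cM_k$. Assume that
\begin{equation}
 \text{every point of $-\cM_k$ sufficiently close to $A_k$ belongs to $\cM_k$.}\tag{S}
\end{equation}
Then $\cK=\{\bigotimes_kC_k:C_k\in\cM_k\}$ has a tangent space at $A=\bigotimes_kA_k$. It is the range $\cT$ of the linear map
\[
 D(V_1,\dots,V_r)=\sum_{k=1}^rA_r\otimes\dots\otimes A_{k+1}\otimes V_k\otimes A_{k-1}\otimes\dots\otimes A_1,\qquad V_k\in\cT_k .
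\]
\end{theorem}

The formula is that of KB Lemma~2; for two positive definite factors see also McCormack and Hoff (2023). Condition (S) is needed because normalized factors are determined only up to an even number of sign changes. This ambiguity is well known for rank-one tensors (Jacobsson et al.\ 2024, Lemma~2.2), and Example~\ref{e:sign} shows its effect here.

\subsection{Matrix Manifolds}\label{sec:matrix}

Every cone and sphere in KB Table~1, with the zero matrix removed, satisfies (S) at every point. Most of them satisfy $-\cM=\cM$. These are the unrestricted, full-rank, fixed-rank, symmetric and band matrices, the Stiefel manifolds (including spheres and orthogonal groups), and $SO(p)$ for even $p$. For the others, a neighborhood of $\cM$ misses $-\cM$. The sign of the trace shows this for positive definite matrices and for positive multiples of the identity. The sign of the determinant shows it for $SO(p)$ with odd $p$.

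If $T_2=I$ and the $\Omega_k$ are symmetric, then $\cK_\Omega\subseteq\cL$. For these building blocks, $\Theta$ therefore has at every point the tangent space
\begin{equation}\label{eq:Ttheta}
 \R^p\times\cT_B\times\vech\cT_\Omega,
\end{equation}
where $\cT_B$ and $\cT_\Omega$ are given by Theorem~\ref{t:kron}.

\section{Statistical Properties}\label{sec:stat}

\begin{theorem}[Asymptotic Normality]\label{t:main}
Assume Conditions~\ref{c:ident} and~\ref{c:dom}.
\begin{enumerate}
\item[(a)] A strong M-estimator exists.
\item[(b)] Every strong M-estimator satisfies $\hat\theta_n-\theta_0=O_P(n^{-1/2})$, and so is consistent.
\item[(c)] Let the columns of $P$ span the tangent space of $\Theta$ at $\theta_0$, assumed to exist, and put $\Sigma=P(P^TJP)^\dagger P^T$. Then every strong M-estimator satisfies
\[
 \sqrt n(\hat\theta_n-\theta_0)=\Sigma W_n+o_P(1)\xrightarrow{d}\mathcal N_N(0,\Sigma).
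\]
Moreover, $\Sigma=\Pi\,\E[\nabla m_{\theta_0}\nabla m_{\theta_0}^T]\,\Pi$, where $\Pi=P(P^THP)^\dagger P^T$ and $H$ is the Hessian of $\xi\mapsto\E m_\xi$ at $\theta_0$.
\end{enumerate}
\end{theorem}

The last expression is the covariance in KB Theorem~5. Part (c) applies for any $T_2$ whenever $\Theta$ is an embedded manifold, which is what KB's statement presupposes. In the setting of Section~\ref{sec:matrix} it applies with no further assumption, and $P$ is any matrix spanning \eqref{eq:Ttheta}.

The next result shows that no weaker assumption on $\Theta$ is possible. It is not used in proving Theorem~\ref{t:main}.

\begin{theorem}[Necessity of the Tangent Space]\label{t:converse}
Assume Conditions~\ref{c:ident} and~\ref{c:dom}. If $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N_N(0,\Gamma)$ for some strong M-estimator and some $\Gamma$, then $\Span\Gamma$ is the tangent space of $\Theta$ at $\theta_0$.
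\end{theorem}

\section{Discussion}\label{sec:discussion}

The statistical and geometric parts of the argument are independent. The proofs of Theorems~\ref{t:main} and~\ref{t:converse} use only that $\theta_0\in\Theta\subseteq\cV\cap\Xi$. They therefore apply unchanged to sums of Kronecker products, an extension that KB propose, and to autoregressive correlation factors. For any such model, existence and the $\sqrt n$ rate are automatic, and normality reduces to checking (T1) and (T2) at the true parameter.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. IMS Lecture Notes--Monograph Series 9.
\item Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.
\item Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models. \emph{Statistics} 52, 1005--1024. arXiv:1710.04349.
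\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics} 25, 573--578.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics} 22, 1993--2010.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\item Jacobsson, S., Swijsen, L., Van der Veken, J. and Vannieuwenhoven, N. (2024). Warped geometries of Segre--Veronese manifolds. arXiv:2410.00664.
\item Kapla, D. and Bura, E. (2025). Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors. arXiv:2502.20216, version of February 2025.
\item McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

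\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{t:kron}]
By multi-linearity, if $V_k\in\cT_k$ and $V_k=O(\delta)$ as $\delta\to0$, then
\begin{equation}\label{eq:multi}
 \bigotimes_k\bigl(A_k+V_k+o(\delta)\bigr)=A+D(V_1,\dots,V_r)+o(\delta).
\end{equation}
Any $U\in\cT$ equals $D(V_1,\dots,V_r)$ with $V_k=O(\|U\|)$, by a linear right inverse of $D$. By (T2), each $\cM_k$ contains a point $A_k+V_k+o(\|U\|)$. So \eqref{eq:multi} gives (T2) for $\cK$.

For (T1), let $C=\bigotimes_kC_k\in\cK$ with $\delta=\|C-A\|\to0$. A bar denotes division by the norm. Since $\|\bar C-\bar A\|=O(\delta)$, the product $\langle\bar C,\bar A\rangle=\prod_k\langle\bar C_k,\bar A_k\rangle$ in \eqref{eq:inner} is eventually positive. The signs $s_k$ of its factors then have product one. Each factor has modulus at most one, so $\langle s_k\bar C_k,\bar A_k\rangle\ge\langle\bar C,\bar A\rangle$. For unit vectors this says
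\[
 \|s_k\bar C_k-\bar A_k\|\le\|\bar C-\bar A\|=O(\delta).
\]
Spherical factors have $\|C_k\|=\|A_k\|$. By moving positive scalars among the cones, we may assume this for all $k$ but at most one, for which $\|C_k\|/\|A_k\|=\|C\|/\|A\|=1+O(\delta)$. Hence $s_kC_k=A_k+O(\delta)$, and $s_kC_k\in\cM_k$ for small $\delta$ by (S). By (T1) for $\cM_k$, we have $s_kC_k=A_k+V_k+o(\delta)$ with $V_k\in\cT_k$ and $V_k=O(\delta)$. As $C=\bigotimes_ks_kC_k$, \eqref{eq:multi} gives (T1) for $\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Given $Y$, the score $\nabla m_{\theta_0}$ has mean zero and covariance $J_Y(\theta_0)$. So its covariance is $J$, and $W_n\xrightarrow{d}\mathcal N_N(0,J)$ by the central limit theorem.

The matrix $J$ is positive definite on $\cV$. Indeed, let $v=(\bar\eta,\vect B,\vech\Omega)\in\cV$ satisfy $v^TJv=0$. For almost every $y$, the statistic $\langle t,F(y)v\rangle$ has variance zero, so $b$ is affine in the direction $F(y)v$. Condition~\ref{c:ident} gives $F(Y)v=0$ almost surely, and then $B=0$ and $\bar\eta=0$. Also $\vect\Omega=M^T(M^\dagger)^T\vect\Omega=0$. Fix $\lambda>0$ with $\|u\|_J^2\ge\lambda\|u\|^2$ on $\cV$.

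\emph{Step 1: expansion.} For large $n$, let $\varepsilon_n$ be the supremum of $\|\nabla^2l_n(\xi)+J\|$ over $\|\xi-\theta_0\|\le n^{-1/4}$. Then
\[
 \E\varepsilon_n\le\E\sup_{\|\xi-\theta_0\|\le n^{-1/4}}\|J_Y(\xi)-J_Y(\theta_0)\|+\E\Bigl\|\frac1n\sum_{i=1}^nJ_{Y_i}(\theta_0)-J\Bigr\|\longrightarrow0,
\]
by Condition~\ref{c:dom}, dominated convergence and the $L^1$ law of large numbers. The function $\Lambda_n(u)=n\{l_n(\theta_0+u/\sqrt n)-l_n(\theta_0)\}$ is concave, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \bigl|\Lambda_n(u)-u^TW_n+\tfrac12\|u\|_J^2\bigr|\le\tfrac12\varepsilon_n\|u\|^2\qquad\text{for }\|u\|\le n^{1/4}.
\end{equation}

\emph{Step 2: existence and rate.} Put $\rho_n=4(\|W_n\|+1)/\lambda=O_P(1)$. With probability tending to one, $\varepsilon_n\le\lambda/2$ and $\rho_n\le n^{1/4}$. On this event, \eqref{eq:taylor} gives
\[
 \Lambda_n(u)\le\|u\|\bigl(\|W_n\|-\lambda\|u\|/4\bigr)\qquad\text{for }u\in\cV,\ \|u\|\le\rho_n .
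\]
The right side equals $-\|u\|$ when $\|u\|=\rho_n$. By concavity and $\Lambda_n(0)=0$, the ratio $\Lambda_n(u)/\|u\|$ is nonincreasing along rays. Therefore
\begin{equation}\label{eq:tail}
 \Lambda_n(u)\le-\|u\|\qquad\text{for }u\in\cV,\ \|u\|\ge\rho_n .
\end{equation}
The last two displays show that $\sup_\Theta l_n<\infty$ on this event.

Fix a dense sequence in $\Theta$. Take its first member with $l_n>\sup_\Theta l_n-n^{-2}$, or its first member if the supremum is infinite. Since $l_n$ is continuous on $\Theta$, this is a well-defined measurable choice, which proves (a).

For any strong M-estimator, $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$ lies in $\cV$ and has $\Lambda_n(\hat u_n)\ge\Lambda_n(0)-o_P(1)=-o_P(1)$. On the same event, \eqref{eq:tail} gives $\|\hat u_n\|\le\max\{\rho_n,-\Lambda_n(\hat u_n)\}$. Thus $\hat u_n=O_P(1)$, which proves (b).

\emph{Step 3: the limit.} Let $\cT=\Span P$, which lies in $\cV$ by (T2). As $J$ is positive definite on $\cT$, the matrices $P^TJP$ and $P$ have the same kernel. Hence $\Sigma JP=P$ and $\Sigma J\Sigma=\Sigma$. So $w_n=\Sigma W_n\in\cT$ satisfies $u^TJw_n=u^TW_n$ for all $u\in\cT$. Completing the square in \eqref{eq:taylor} gives
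\begin{equation}\label{eq:square}
 \Lambda_n(u_n)=\tfrac12\|w_n\|_J^2-\tfrac12\|u_n-w_n\|_J^2+o_P(1)
\end{equation}
for every random sequence $u_n=O_P(1)$ with $\dist(u_n,\cT)=o_P(1)$.

By (b) and (T1), $\hat u_n$ is such a sequence. By (T2), there is also $v_n\in\sqrt n(\Theta-\theta_0)$ with $v_n-w_n=o_P(1)$, chosen measurably from the dense sequence. Since $\hat\theta_n$ is a strong M-estimator,
\[
 -o_P(1)\le\Lambda_n(\hat u_n)-\Lambda_n(v_n)=-\tfrac12\|\hat u_n-w_n\|_J^2+o_P(1).
\]
As $\hat u_n-w_n\in\cV$, it follows that $\hat u_n=\Sigma W_n+o_P(1)\xrightarrow{d}\mathcal N_N(0,\Sigma J\Sigma)=\mathcal N_N(0,\Sigma)$.

Finally, Condition~\ref{c:dom} permits differentiation under the expectation, so $H=-J$. Then $\Pi=-\Sigma$, and the sandwich matrix is $\Sigma J\Sigma=\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
Put $\cT=\Span\Gamma$ and $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$. The space $\cT$ is the support of the limit law, so $\cT\subseteq\cV$ and $\dist(\hat u_n,\cT)=o_P(1)$. Define $\Sigma$ from $\cT$ as in Theorem~\ref{t:main}. The derivation of \eqref{eq:square} used only that $\cT$ is a subspace of $\cV$, so \eqref{eq:square} holds here.

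Every ball centered in $\cT$ contains $\hat u_n$ with positive probability for large $n$. So $\dist(u,\sqrt n(\Theta-\theta_0))\to0$ for each $u\in\cT$. These distance functions are $1$-Lipschitz, so the convergence is uniform on bounded subsets of $\cT$. For $v\to0$ in $\cT$, taking $n=\lceil\|v\|^{-2}\rceil$ and $u=\sqrt n\,v$ gives (T2).

If (T1) fails, there are $\theta_j\to\theta_0$ in $\Theta$ such that $(\theta_j-\theta_0)/\|\theta_j-\theta_0\|\to u\in\cV\setminus\cT$. With $n_j=\lceil\|\theta_j-\theta_0\|^{-2}\rceil$, we have $u_j=\sqrt{n_j}(\theta_j-\theta_0)\to u$. Along $n=n_j$, \eqref{eq:taylor} and \eqref{eq:square} give
\[
 u^TW_n-\tfrac12\|u\|_J^2=\Lambda_n(u_j)+o_P(1)\le\Lambda_n(\hat u_n)+o_P(1)\le\tfrac12\|\Sigma W_n\|_J^2+o_P(1).
\]
Passing to the limit, $u^Tw-\frac12\|u\|_J^2\le\frac12\|\Sigma w\|_J^2$ for all $w$ in the support $\Span J$ of $\mathcal N_N(0,J)$. The choice $w=Ju$ gives $\|u\|_J\le\|\Sigma Ju\|_J$. But $\Sigma J$ acts on $\cV$ as the $J$-orthogonal projection onto $\cT$. Hence $u\in\cT$, a contradiction.
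\end{proof}

\section{Examples}\label{app:examples}

Both examples use the multi-linear normal model with $r=2$, $q_1=q_2=1$, $c=-1/2$ and positive definite cones $\mathcal O_k$. We take $f_y=y$ and $Y$ uniform on $\{-1,1\}$, so the regularity conditions hold. In each case $\Theta$ contains two line segments through $\theta_0$. A tangent space would contain both directions by (T1), hence their sum, and we check that the sum violates (T2). Then $\Theta$ is not an embedded manifold, and by Theorem~\ref{t:converse} no strong M-estimator has a centered normal limit at rate $\sqrt n$.

\begin{example}[Signs]\label{e:sign}
Let $p_1=3$, $p_2=1$, $T_2=I$, and
\[
 \mathcal B_1=\{z\in\R^3:z_1>0,\ z_3=0\}\cup\{z\in\R^3:z_1<0,\ z_2=0\},\qquad\mathcal B_2=\R\setminus\{0\}.
\]
Both are smooth embedded cones, as KB Theorem~3 requires. Yet $\cK_B=\{z:z_1\ne0,\ z_2z_3=0\}$ consists of two crossing planes near $B_0=e_1$. It contains $e_1+se_2$ and $e_1+se_3$, while $e_1+s(e_2+e_3)$ is at distance $|s|$ from it.
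\end{example}

\begin{example}[The constraint imposed by $T_2$]
Let $p_1=p_2=2$ and $\mathcal B_k=\R^2\setminus\{0\}$, which KB Theorem~4 allows. Let $T_2$ delete one coordinate, so that $\cL$ is the space of symmetric $4\times4$ matrices with $\Omega_{14}=0$. Take $\Omega_0=I_4$ and $G=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $|s|<1$, the set $\cK_\Omega\cap\cL$ contains $I_4+s\,I_2\otimes G$ and $I_4+s\,G\otimes I_2$. All its members satisfy $\Omega_{12}\Omega_{13}=\Omega_{11}\Omega_{14}=0$. The matrix $I_4+s(I_2\otimes G+G\otimes I_2)$ has both its $(1,2)$ and $(1,3)$ entries equal to $s$, so it is at distance at least $|s|$ from the set.
\end{example}

\end{document}
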